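\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{lemmaA}{Lemma A}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Arbitrary optimal dynamics for Shallow Lake type models\\ with diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the shallow lake problem with diffusion in a bounded planar domain, with logarithmic utility, quadratic damage and locally integrable controls. Without diffusion, optimal paths converge to steady states. We prove that, with diffusion, the shape of the lake alone can produce any robust finite dimensional behaviour. Fix the classical dynamics and any triple of parameters in an explicit nonempty open set, contained in the irreversible range. Then every vector field on a closed manifold governs the optimal paths on a locally attracting invariant manifold in a suitable smooth lake, up to an arbitrarily small $C^1$ perturbation and a constant change of time scale. These paths are the unique global optima from their initial states, so optimal management can be periodic or chaotic for an open set of initial states. The attractors lie near a constant steady state, and the lakes may have islands. In the opposite direction, for monotone dynamics with a unique nondegenerate golden rule and a small discount rate, optimal paths from positive data approach a constant state at a rate independent of the lake.
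\end{abstract}

\noindent\textbf{Key words.} Optimal control, infinite horizon, convex-concave dynamics, diffusion-induced instability, realization of vector fields.

\section{Introduction}

This paper concerns the long run behaviour of the optimum in the Shallow Lake model when the pollutant diffuses. The problem is to maximize
\begin{equation}\label{problem}
\int_0^{+\infty}e^{-\rho t}\av{\log u-cx^2}\dd t
\quad\text{subject to}\quad
x_t=\Delta x+F(x)+u\ \text{ in }\Omega,\quad \partial_\nu x=0\ \text{ on }\partial\Omega,
\end{equation}
where $\av{\cdot}$ is the mean over $\Omega\subset\R^2$. The classical dynamics is
\begin{equation}\label{classical}
F(x)=-bx+\frac{x^2}{1+x^2},\qquad b>0.
\end{equation}

The well mixed problem, which has no space variable, was introduced in \cite{MXZ} and is by now well understood. Bartaloni \cite{B1} proved that an optimum exists among locally integrable controls when $F$ is decreasing, and presented this case as a first step. Non monotone dynamics were treated in \cite{B2} and, for all parameters, in \cite{KL}. The optimal paths converge to steady states, and their possible configurations are described in \cite{W,KW}.

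Problem \eqref{problem} is due to Brock and Xepapadeas \cite{BX}. They found by linearization that diffusion can destabilize a constant steady state, and called this \emph{optimal diffusion-induced instability}. The nonlinear problem was explored numerically in \cite{GU,G}. Grass and Uecker expect that optimal paths still converge to steady states, possibly non constant ones, and they adopt this as a working assumption \cite[\S2.2 and Remark 2.4]{GU}. The expectation is natural: there is only one state variable, and for a constant load the state equation is a gradient flow. Periodic solutions have been computed for distributed control problems with two state variables \cite{U,UW}, but we know of no such result for \eqref{problem}.

\medskip
We show that convergence fails in general, and that no classification like that of \cite{W,KW} is possible. Take $F$ as in \eqref{classical}. Let $x_*$, with load $u_*$, be a saddle steady state of the well mixed problem which satisfies a strict sufficient condition for optimality, namely $cu_*>x_*^2/(1+x_*^2)^2$. Put $K=2cu_*^2+u_*F''(x_*)$. Apart from the borderline value $K=\rho^2/4$, there are exactly two cases (Theorem \ref{main} and Corollary \ref{cor}).
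\begin{itemize}
\item If $F'(x_*)\le\rho/2$ or $K>\rho^2/4$, then $x_*$ attracts the nearby optimal paths in every lake.
\item If $F'(x_*)>\rho/2$ and $K<\rho^2/4$, then \emph{every} flow on a closed manifold occurs on an attracting manifold of optimal paths in some lake, up to a small $C^1$ perturbation of its vector field and a constant change of time scale.
\end{itemize}
The second case is the instability of \cite{BX}. It holds on an open set of parameters which contains $(b,c,\rho)=(0.34,\,9,\,0.28)$ as well as triples with arbitrarily small $\rho$. This set lies in the range $b<1/2$, so it does not contain the particular values used in \cite{GU}. The attractors we construct are small and slow, and our lakes consist of basins joined by narrow straits.

For the monotone dynamics of \cite{B1} only the first case can occur. For these we also prove a global convergence result, uniform in the lake, when $\rho$ is small and the golden rule is unique and nondegenerate (Theorem \ref{mono}).

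That discounted optimization can generate arbitrary dynamics goes back to Boldrin and Montrucchio \cite{BM}; see \cite{S} for continuous time. There the objective functional is built from the desired dynamics. Here the utility, the damage, the discount rate and the ecology are the standard ones, are the same at every point, and are fixed in advance. Only $\Omega$ varies.

\medskip
Three difficulties have to be met. The dynamics is not concave and the controls are unbounded, so solutions of the Pontryagin system need not be optimal. That system contains a backward heat equation, so it generates no semiflow. Finally, all the coefficients of the desired vector field must be encoded in a \emph{planar} domain.

Our approach rests on the following observation. In the second case above, two values $\mu_1<\mu_2$ of the Neumann spectrum give neutral modes. If many eigenvalues cluster at $\mu_1$ and $\mu_2$, the slow optimal motions obey a quadratic system. Within each cluster this system is a gradient. Between the clusters it is not: the action of the first on the second and the reaction of the second on the first can be prescribed independently, because a certain determinant is a nonzero multiple of $F'''(x_*)$. The proof then follows the scheme
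\[
\text{vector field}\ \to\ \text{quadratic system}\ \to\ \text{planar network}\ \to\ \text{lake}\ \to\ \text{optimality}.
\]

Several tools are borrowed. The realization of vector fields on centre manifolds is due to Pol\'a\v{c}ik \cite{P}; in \cite{DP} both the domain and the nonlinearity are chosen. The passage through quadratic slow-fast systems follows Vakulenko \cite{V}, who uses space dependent sources, and the approximation by a layer of fast units is familiar from neural networks \cite{FN}. Domains that imitate graphs come from \cite{HV,CdV,Mo}. Our verification argument is of the type introduced in \cite{LS}.

\medskip
We end with the meaning of the model. The state $x$ is the concentration of phosphorus and the control $u$ is the load released by agriculture. In \eqref{classical}, the linear term accounts for sedimentation and outflow, and the sigmoid for recycling from the bottom. For $b<1/2$ a heavily polluted lake does not recover even if the load stops, and the lake is called irreversible. The planner weighs the benefit $\log u$ against the damage $cx^2$. The diffusivity has been set equal to one by the choice of the unit of length.

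\section{Optimality of the canonical paths}

Throughout the paper $c,\rho>0$, and $F\in C^\infty(\R)$ satisfies $F(0)=0$ and $b_0:=\sup|F'|<+\infty$.

\begin{definition}
A \emph{lake} is a bounded connected open set $\Omega\subset\R^2$ with $C^\infty$ boundary. We denote by $\Delta$ the Neumann Laplacian, by $\|\cdot\|_r$ the $L^r$ norm for the normalized measure, and by $\|\cdot\|$ the supremum norm.

An \emph{initial state} is a function $0\le x_0\in C(\overline\Omega)$. A control is \emph{admissible} if it belongs to $L^1_{loc}([0,+\infty);L^1(\Omega))$ and is positive almost everywhere. Its \emph{path} is the mild solution $x\in C([0,+\infty);L^1(\Omega))$ of the state equation with $x(0)=x_0$; it satisfies $x(t)\ge e^{-b_0t}\min x_0$. We set
\[
\B_T(x_0;u)=\int_0^Te^{-\rho t}\av{\log u-cx^2}\dd t,\qquad
\B=\lim_{T\to+\infty}\B_T,\qquad V(x_0)=\sup_u\B(x_0;u).
\]
\end{definition}

\begin{rem}\label{limit}
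The limit exists in $[-\infty,+\infty)$. Indeed, $m=\av{x}$ satisfies $\av{u}\le\dot m+b_0m$. Let $\theta(t)=\min(1,T-t)$ and $I_T=\int_0^Te^{-\rho t}\av{x^2}\dd t$. Since $\log^+u\le\theta u-\log\theta$, an integration by parts gives
\[
\int_0^Te^{-\rho t}\av{\log^+u}\dd t\le1+(1+\rho+b_0)\int_0^Te^{-\rho t}m\dd t\le1+CI_T^{1/2}.
\]
If $I_\infty=+\infty$, then $\B_T\to-\infty$. Otherwise the positive part of the integrand is integrable. In particular, if $\B(x_0;u)>-\infty$ then $I_\infty<+\infty$, and $e^{-\rho T}\av{x(T)}\to0$ along a sequence $T\to+\infty$.
\end{rem}

\begin{definition}
Define the continuous function $F[x,y]$ by
\[
F(y)=F(x)+F'(x)(y-x)+F[x,y](y-x)^2 .
\]
A pair $(x,q)\in(0,+\infty)^2$ is \emph{supported} if $\inf_{y\ge0}\,(c+qF[x,y])>0$. A \emph{canonical path} is a bounded mild solution $(x,q)\in C([0,+\infty);C(\overline\Omega)^2)$, with $\inf q>0$, of
\begin{equation}\label{canon}
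x_t=\Delta x+F(x)+\frac1q,\qquad q_t=-\Delta q+(\rho-F'(x))q-2cx .
\end{equation}
The second equation is understood backward in time on every bounded interval.
\end{definition}

Since $F[x,y]\to0$ as $y\to+\infty$, locally uniformly in $x$, the supported pairs form an open set.

\begin{proposition}\label{verif}
If all the values of a canonical path $(x,q)$ are supported, then $1/q$ is the unique optimal control at $x_0=x(0)$.
\end{proposition}

\begin{proof}
Clearly $\B(x_0;1/q)$ is finite. Let $u$ be admissible with $\B(x_0;u)>-\infty$, let $y$ be its path and put $w=y-x$. The variation of constants formulas for $w$ and $e^{-\rho t}q$, together with Fubini's theorem, give
\[
e^{-\rho T}\av{q(T)w(T)}=\int_0^Te^{-\rho t}\av{qF[x,y]w^2+qu-1-2cxw}\dd t .
\]
Therefore
\begin{align*}
\B_T(x_0;u)-\B_T(x_0;1/q)={}&e^{-\rho T}\av{q(T)w(T)}\\
&-\int_0^Te^{-\rho t}\av{\big(qu-1-\log(qu)\big)+(c+qF[x,y])w^2}\dd t .
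\end{align*}
By Remark \ref{limit}, the boundary term tends to zero along a sequence. Both terms in the last integrand are nonnegative, and the first vanishes only where $u=1/q$.
\end{proof}

\begin{definition}
A number $x_*>0$ is a \emph{steady state} if
\begin{equation}\label{steady}
u_*:=-F(x_*)>0,\qquad \rho-F'(x_*)=2cx_*u_* .
\end{equation}
We write $F_k=F^{(k)}(x_*)$ and $K=2cu_*^2+u_*F_2$. We call $x_*$ a \emph{supported saddle} if the pair $(x_*,1/u_*)$ is supported and $K>F_1(\rho-F_1)$.
\end{definition}

Until the end of Section 5, $x_*$ is a supported saddle. Taking $y=x_*$ in the support condition shows that $K>0$.

In the variables $v=(\xi,p)=(x-x_*,\,u_*^2q-u_*)$, system \eqref{canon} reads
\begin{equation}\label{veq}
v_t=Lv+N(v),\qquad L=L(-\Delta),\qquad
L(\mu)=\begin{pmatrix}F_1-\mu&-1\\-K&\mu+\rho-F_1\end{pmatrix}.
\end{equation}
Here $N$ is smooth near $0\in\R^2$, and $N(v)=N_2(v)+O(|v|^3)$ with
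\begin{equation}\label{N2}
N_2(\xi,p)=\Big(\frac{p^2}{u_*}+\frac{F_2}2\xi^2,\ -F_2\xi p-\frac{u_*F_3}2\xi^2\Big).
\end{equation}
The eigenvalues of $L(\mu)$ are real and distinct:
\[
\lambda_\pm(\mu)=\frac\rho2\pm\sqrt{(\mu-F_1+\rho/2)^2+K}.
\]
Let $\Pi_\pm(\mu)$ be the eigenprojections. The range of $\Pi_-(\mu)$ is spanned by $(1,R(\mu))$, where $R(\mu)=F_1-\mu-\lambda_-(\mu)$. As $\mu\to+\infty$,
\begin{equation}\label{asym}
\lambda_\pm=\pm\mu+O(1),\qquad \Pi_-=\operatorname{diag}(1,0)+O(1/\mu),\qquad R=O(1/\mu).
\end{equation}

\begin{rem}\label{band}
The saddle condition says that $\lambda_-(0)<0$. If $F_1\le\rho/2$ or $K>\rho^2/4$, then $\sup_{\mu\ge0}\lambda_-(\mu)<0$. Suppose instead that
\begin{equation}\label{odi}
F_1>\rho/2,\qquad K<\rho^2/4,
\end{equation}
and set
\[
\omega=\sqrt{\rho^2/4-K},\qquad\alpha_1=\frac\rho2+\omega,\qquad\alpha_2=\frac\rho2-\omega,\qquad\mu_i=F_1-\alpha_i .
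\]
Then $\lambda_-\ge0$ exactly on $[\mu_1,\mu_2]$. This interval has a positive midpoint and does not contain $0$, so $\mu_1>0$. From $\alpha_1+\alpha_2=\rho$ and $\alpha_1\alpha_2=K$ we get
\begin{equation}\label{crit}
\lambda_-(\mu_i)=0,\quad\lambda_-'(\mu_1)=-\lambda_-'(\mu_2)=\frac{2\omega}\rho,\quad R(\mu_i)=\alpha_i,\quad
\Pi_-(\mu_i)=\frac1\rho\binom1{\alpha_i}(\alpha_{3-i},\,1).
\end{equation}
\end{rem}

\section{Uniform reduction lemmas}

The support condition is pointwise, and our lakes will degenerate. We therefore need a centre manifold reduction in the supremum norm, with constants that do not depend on the lake. We use the Lyapunov--Perron method (compare \cite{VI}) and keep track of the constants.

In the next two lemmas we assume that
\begin{equation}\label{sob}
\|w\|_6^2\le C_S\big(\|w\|_2^2+\|\nabla w\|_2^2\big)\qquad\forall w\in H^1(\Omega),
\end{equation}
and that, for some $\beta\in(0,\rho/6]$ and some set $\Sigma$ of eigenvalues of $-\Delta$, possibly empty,
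\begin{equation}\label{gap}
|\lambda_-|\le\beta/4\ \text{ on }\Sigma,\qquad\lambda_-\le-3\beta\ \text{ at all other eigenvalues.}
\end{equation}
Constants may depend on $F,c,\rho,x_*,C_S,\beta$, but not otherwise on $\Omega$.

Let $\mathcal X=C(\overline\Omega;\R^2)$. Define $P$ and $G(t)$ as the functions of $-\Delta$ with symbols
\[
P=\mathbf 1_\Sigma\Pi_-,\qquad
G(t)=\begin{cases}(1-\mathbf 1_\Sigma)e^{t\lambda_-}\Pi_-&t\ge0,\\-e^{t\lambda_+}\Pi_+&t<0.\end{cases}
\]

\begin{lemma}\label{green}
In the operator norms induced by the supremum norm,
\[
\|R(-\Delta)\|\le C,\qquad\|e^{tL}P\|\le Ce^{\beta|t|/4},\qquad\|G(t)\|\le Ce^{-2\beta|t|}\qquad\forall t\in\R .
\]
\end{lemma}

\begin{proof}
By \cite[Theorem 2.4.2]{D}, inequality \eqref{sob} implies $\|e^{t(\Delta-1)}w\|\le Ct^{-3/4}\|w\|_2$. Together with the exponential decay in $L^2$, this shows that $(1-\Delta)^{-1}$ maps $L^2$ to $C(\overline\Omega)$ with norm at most $C$. Hence, for every function $m$ on the spectrum,
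\begin{equation}\label{mult}
\|m(-\Delta)w\|\le C\sup_\mu\,(1+\mu)|m(\mu)|\ \|w\|_2 .
\end{equation}
The first two estimates follow, because $R=O(1/\mu)$ and $\Sigma\subset[0,C]$.

Let $G_0(t)$ be $e^{t(\Delta-3\beta)}\operatorname{diag}(1,0)$ for $t\ge0$, and $-e^{|t|(\Delta-3\beta)}\operatorname{diag}(0,1)$ for $t<0$. By the maximum principle $\|G_0(t)\|\le e^{-3\beta|t|}$. We claim that the symbol of $G(t)-G_0(t)$ is bounded on the spectrum by $Ce^{-2\beta|t|}/(1+\mu)$. For bounded $\mu$ this follows from \eqref{gap} and $\lambda_+\ge3\beta$. For large $\mu$, \eqref{asym} gives the bound $C(|t|+1/\mu)e^{-(\mu-C)|t|}$, which suffices. Now apply \eqref{mult}.
\end{proof}

The eigenfunctions span a dense subspace of $C(\overline\Omega)$, so $G$ is strongly continuous except for a jump at $t=0$. By a \emph{solution} we mean a continuous $\mathcal X$-valued function whose Fourier coefficients solve the corresponding ordinary differential equations. This is equivalent to the mild formulation.

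\begin{lemma}\label{centre}
There is $\ell_0>0$ with the following property. Let $\tilde N\in C_c^\infty(\R^2;\R^2)$ satisfy $\ell:=\sup|D\tilde N|\le\ell_0$, and consider the equation $v_t=Lv+\tilde N(v)$. Call a solution \emph{central} if it is defined on $\R$ and $\sup_te^{-\beta|t|}\|v(t)\|<+\infty$.

i) There is a $C^1$ map $h:P\mathcal X\to\ker P$, with $\|h\|\le C\sup|\tilde N|$ and $\|Dh\|\le C\ell$, such that the central solutions are exactly the functions $z+h(z)$ with
\begin{equation}\label{zeq}
\dot z=Lz+P\tilde N(z+h(z)).
\end{equation}

ii) Let $v_0$ be central and $\zeta\in C(\overline\Omega)$. There are a solution $v$ on $[0,+\infty)$ and a central solution $\bar v$ such that the first component of $v(0)-v_0(0)$ is $\zeta$, and
\[
\|\bar v(0)-v_0(0)\|\le C\|\zeta\|,\qquad\|v(t)-\bar v(t)\|\le Ce^{-\beta t}\|\zeta\|\quad\forall t\ge0 .
\]
\end{lemma}

\begin{proof}
i) Write $|v|_a=\sup_te^{-a|t|}\|v(t)\|$. By Lemma \ref{green}, the operator
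\[
\mathcal Kg(t)=\int_0^te^{(t-s)L}Pg(s)\dd s+\int_\R G(t-s)g(s)\dd s
\]
is bounded for $|\cdot|_{\beta/2}$ and for $|\cdot|_\beta$. Looking at each Fourier mode, we see that $v$ is central with $Pv(0)=z$ if and only if $|v|_\beta<+\infty$ and
\[
v=e^{tL}z+\mathcal K\tilde N(v).
\]
For small $\ell$ the right hand side is a contraction in both norms. Its fixed point $v_z$ is Lipschitz in $z$ for $|\cdot|_{\beta/2}$. Put
\[
h(z)=v_z(0)-z=\int_\R G(-s)\tilde N(v_z(s))\dd s .
\]
This formula gives the bounds on $h$ and on its Lipschitz constant. Time translates of central solutions are central, whence \eqref{zeq}.

To prove smoothness, solve $v'=e^{tL}z'+\mathcal K(D\tilde N(v_z)v')$ in the norm $|\cdot|_{\beta/2}$. Since $D^2\tilde N$ is bounded, $|v_{z+z'}-v_z-v'|_\beta=O(\|z'\|^2)$, and $v'$ is Lipschitz in $z$ for $|\cdot|_\beta$. Thus $h$ is $C^1$.

ii) The function $E(t)\zeta=(e^{tL}P+G(t))(\zeta,R(-\Delta)\zeta)$ solves the linear equation for $t\ge0$, and its first component at $t=0$ is $\zeta$. On $[0,+\infty)$ consider
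\[
y=\mathcal Kg+E(\cdot)\big(\zeta-[\mathcal Kg(0)]_1\big),\qquad g=\mathbf 1_{t\ge0}\big(\tilde N(v_0+y)-\tilde N(v_0)\big),
\]
where $[\,\cdot\,]_1$ is the first component. By contraction there is a solution with $|y|_\beta\le C\|\zeta\|$. We take $v=v_0+y$.

Let $\theta$ be a smooth function equal to $0$ for $t\le0$ and to $1$ for $t\ge1$, and put $\tilde v=v_0+\theta y$. The residual $e=\tilde v_t-L\tilde v-\tilde N(\tilde v)$ is supported in $[0,1]$ and is bounded by $C\|\zeta\|$. The kernel $G_1(t)=G(t)-\mathbf 1_{t<0}\,e^{tL}P$ is a Green function of $\partial_t-L$, and $\int_\R e^{\beta t}\|G_1(t)\|\dd t\le C$. Hence
\[
w=G_1*\big(\tilde N(\tilde v+w)-\tilde N(\tilde v)-e\big)
\]
has, again by contraction, a solution with $\sup_{t\in\R}e^{\beta t}\|w(t)\|\le C\|\zeta\|$. The function $\bar v=\tilde v+w$ is central and satisfies both estimates.
\end{proof}

For the rest of this section and in the next one we assume \eqref{odi}. We also fix a closed smooth manifold $M$ and a nonempty open set $\U$ in the space of $C^1$ vector fields on $M$.

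\begin{definition}\label{realize}
A system of ordinary differential equations \emph{realizes} $\U$ if it has a compact normally attracting invariant $C^1$ manifold $\mathcal N$, and there is a smooth map from a neighbourhood of $\mathcal N$ to $M$ which restricts to a diffeomorphism of $\mathcal N$ onto $M$ and carries the vector field on $\mathcal N$ to an element of $\U$.

A lake \emph{realizes} $\U$ if there are $f\in\U$, with flow $f^t$, a number $\sigma>0$ and a $C^1$ embedding $\Phi:M\to C(\overline\Omega)$ such that:
\begin{itemize}
\item[a)] every function in a neighbourhood of $\Phi(M)$ in $C(\overline\Omega)$ is an initial state with a unique optimal control;
\item[b)] the optimal path from $\Phi(m)$ is $t\mapsto\Phi(f^{\sigma t}(m))$, for every $m\in M$;
\item[c)] $\Phi(M)$ is Lyapunov stable for the optimal paths, and every optimal path starting near it converges exponentially in $C(\overline\Omega)$ to one of the paths in b).
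\end{itemize}
\end{definition}

Normal attraction is recalled in the Appendix. By Lemma A there, realization by a system is preserved by $C^1$ small perturbations, and it passes from the slow limit of a slow-fast system to the system itself.

Define $Q_i(X,Y)=(\alpha_{3-i},1)\cdot N_2(X+Y,\,\alpha_1X+\alpha_2Y)$. Expanding \eqref{N2}, we obtain
\[
Q_1=e_1X^2+2\gamma_{12}XY+\gamma_{22}Y^2,\qquad Q_2=\gamma_{11}X^2+2\gamma_{21}XY+e_2Y^2,
\]
where
\[
e_i=2cu_*\alpha_i+\frac{\alpha_{3-i}F_2}2-\frac{u_*F_3}2,\qquad
\gamma_{ij}=\alpha_i\Big(\frac{\alpha_j^2}{u_*}-\frac{F_2}2\Big)-\frac{u_*F_3}2 .
\]
The determinant mentioned in the Introduction is
\begin{equation}\label{det}
\gamma_{12}\gamma_{21}-\gamma_{11}\gamma_{22}=\frac{F_3}2(\alpha_1-\alpha_2)(\alpha_1^2-\alpha_2^2)=2\rho\omega^2F_3 .
\end{equation}

Let $\mathcal V$ be a finite set with the uniform probability, whose mean is again denoted by $\av\cdot$. Let $E_1,E_2$ be orthogonal subspaces of $\R^{\mathcal V}$, with orthogonal projections $P_1,P_2$, and let $H_i$ be a symmetric operator on $E_i$. The \emph{limit system} of these data is
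\begin{equation}\label{limsys}
X'=2\omega H_1X+P_1Q_1(X,Y),\qquad Y'=-2\omega H_2Y+P_2Q_2(X,Y),
\end{equation}
where $X\in E_1$, $Y\in E_2$, and products are taken pointwise on $\mathcal V$.

\begin{proposition}\label{reduction}
Let $\Omega_n$ be lakes, let $\delta_n\to0^+$, and let $J_n:E_1\oplus E_2\to L^2(\Omega_n)$ be linear isometries. Assume that:
\begin{itemize}
\item[i)] inequality \eqref{sob} holds in $\Omega_n$ with a constant independent of $n$;
\item[ii)] $J_nE_i$ is invariant under $\Delta$, and $J_n^{-1}(-\Delta)J_n=\mu_i+\delta_nH_i+o(\delta_n)$ on $E_i$;
\item[iii)] the spectrum of $-\Delta$ on the orthogonal complement of the range of $J_n$ stays at a fixed positive distance from $[\mu_1,\mu_2]$;
\item[iv)] $\av{(J_n\phi)^3}\to\av{\phi^3}$ for every $\phi\in E_1\oplus E_2$.
\end{itemize}
If \eqref{limsys} realizes $\U$, then $\Omega_n$ realizes $\U$ for large $n$, with $\sup_M\|\Phi-x_*\|=O(\delta_n)$.
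\end{proposition}

\begin{proof}
Let $\Sigma$ be the spectrum of $-\Delta$ on the range of $J_n$. For large $n$, \eqref{gap} holds with a fixed $\beta$. For $Z=(X,Y)$ put
\[
j_nZ=\big(J_n(X+Y),\,R(-\Delta)J_n(X+Y)\big).
\]
By \eqref{mult}, $j_n$ is an isomorphism onto $P\mathcal X$, bounded together with its inverse uniformly in $n$. Take a closed ball $B$ containing in its interior the invariant manifold of \eqref{limsys}, and a number $r$ such that $\|j_nZ\|\le r-1$ on $B$. Let $\chi\in C_c^\infty(\R^2)$ equal $1$ on the unit disc, and set $\tilde N(v)=\chi(v/(r\delta_n))N(v)$.

Then $\sup|\tilde N|=O(\delta_n^2)$ and $\ell=O(\delta_n)$, so Lemma \ref{centre} applies, with $h=O(\delta_n^2)$ and $Dh=O(\delta_n)$. In particular $\tilde N=N$ near the points $\delta_nj_nZ+h(\delta_nj_nZ)$, $Z\in B$. With $z=\delta_nj_nZ$ and the time $\delta_nt/\rho$, equation \eqref{zeq} becomes
\begin{equation}\label{scaled}
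Z'=\frac\rho{\delta_n}\,j_n^{-1}Lj_nZ+\rho\,j_n^{-1}PN_2(j_nZ)+O(\delta_n),
\end{equation}
where the error is measured in $C^1(B)$. By ii) and \eqref{crit}, the linear term converges to $(2\omega H_1X,-2\omega H_2Y)$. Again by \eqref{crit}, the scalar product of the quadratic term with $\phi\in E_i$ is
\[
\av{J_n\phi\cdot Q_i(J_nX,J_nY)}+O(\delta_n).
\]
By iv) and polarization this tends to $\av{\phi\,Q_i(X,Y)}$. So \eqref{scaled} converges to \eqref{limsys} in $C^1(B)$, and for large $n$ it realizes $\U$ on a manifold $\mathcal N_n$ interior to $B$.

The map $Z\mapsto x_*+[\delta_nj_nZ+h(\delta_nj_nZ)]_1$ is a $C^1$ embedding, because $J_n$ is an isometry and $Dh=O(\delta_n)$. Its restriction to $\mathcal N_n\cong M$ defines $\Phi$, and we take $\sigma=\delta_n/\rho$. The central solutions over $\mathcal N_n$ solve \eqref{veq}. They give canonical paths whose values lie within $O(\delta_n)$ of $(x_*,1/u_*)$, and are therefore supported. Proposition \ref{verif} yields b).

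Now fix a large $n$. Given the initial state $\Phi(m)+\zeta$, apply Lemma \ref{centre} ii) to the central solution $v_0$ corresponding to $m$. If $\|\zeta\|$ is small, then $\bar v$ corresponds to an orbit of \eqref{scaled} starting near $\mathcal N_n$. This orbit stays near $\mathcal N_n$ and converges exponentially to an orbit in $\mathcal N_n$. Hence $v$ never leaves the region where $\tilde N=N$, and it gives a canonical path with supported values. Proposition \ref{verif} yields a) and c).
\end{proof}

\section{Realization lemmas}

In this section we assume, besides \eqref{odi}, that
\begin{equation}\label{nondeg}
F_2\ge0>F_3 .
\end{equation}
We use this only through its consequence $e_1e_2F_3\ne0$.

\begin{definition}
A \emph{model system} is a system on $\R^{d_1}\times\R^{d_2}$ of the form
\begin{equation}\label{model}
\begin{aligned}
X'&=A_1X+\nabla_X\big(\tfrac13e_1S_0+\gamma_{12}S_1+\gamma_{22}S_2\big),\\
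Y'&=A_2Y+\nabla_Y\big(\gamma_{11}S_1+\gamma_{21}S_2+\tfrac13e_2S_3\big),
\end{aligned}
\end{equation}
where $A_1,A_2$ are symmetric matrices and $S_k$ is a polynomial, homogeneous of degree $3-k$ in $X$ and of degree $k$ in $Y$.
\end{definition}

In bases which are orthonormal for the counting measure, \eqref{limsys} is the model system with $A_1=2\omega H_1$, $A_2=-2\omega H_2$ and $S_k=\sum_{a\in\mathcal V}X(a)^{3-k}Y(a)^k$.

\begin{lemma}\label{L1}
Some model system realizes $\U$.
\end{lemma}

\begin{proof}
Embed $M$ in some $\R^d$, let $\pi$ be the nearest point projection onto $M$, and pick a smooth $f\in\U$. For large $\lambda$ the field $f(\pi X)-\lambda(X-\pi X)$ realizes $\U$. Extend it from a neighbourhood of $M$ to a smooth field on a closed ball $B$.

Consider the functions $X\mapsto\sqrt{1+w\cdot X}$ for small $w\in\R^d$. The closure of their span in $C^1(B)$ contains their derivatives with respect to $w$ at $w=0$. These are nonzero multiples of all the monomials, so the span is dense. Hence some system $X'=\sum_{j}C_j\sqrt{1+w_j\cdot X}$, with finitely many $C_j\in\R^d$, realizes $\U$. By Lemma A, so does
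\begin{equation}\label{neural}
X'=\sum_jC_jY_j,\qquad\eta Y_j'=1+w_j\cdot X-Y_j^2
\end{equation}
for a small $\eta>0$, which we fix.

Let $C$ and $W$ be the matrices with columns $C_j$ and $w_j/\eta$. By \eqref{det} there are matrices $B_1,B_2$ such that
\[
\gamma_{12}B_1+\gamma_{22}B_2=C,\qquad\gamma_{11}B_1+\gamma_{21}B_2=W.
\]
Append a scalar variable $s_1$ to $X$ and a scalar variable $s_2$ to $Y$. Take $A_1$ and $A_2$ of the form $\operatorname{diag}(0,\dots,0,1/\eps)$, and
\begin{gather*}
S_0=-\frac{s_1^3}{\eps e_1},\qquad S_1=s_1\,X\cdot B_1Y,\qquad S_2=s_2\,X\cdot B_2Y,\\
S_3=-\frac{s_2^3}{\eps e_2}+\frac1{\eta e_2}\sum_j\big(3s_2^2Y_j-Y_j^3\big).
\end{gather*}
The resulting model system consists of $\eps s_i'=s_i-s_i^2+O(\eps)$ and
\[
X'=(\gamma_{12}s_1B_1+\gamma_{22}s_2B_2)Y,\qquad
Y_j'=\big[(\gamma_{11}s_1B_1+\gamma_{21}s_2B_2)^TX\big]_j+\frac{s_2^2-Y_j^2}\eta .
\]
The fast equilibrium $s_1=s_2=1$ is stable, and the slow limit is \eqref{neural}. Lemma A concludes the proof.
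\end{proof}

Next we move all the information into the linear part.

\begin{lemma}\label{L2}
Let $\tau_0,\dots,\tau_3$ be nonzero numbers. Then $\U$ is realized by a model system on $\R^m\times\R^m$, for some $m\ge2$, in which
\begin{equation}\label{cells}
S_k=\tau_k\sum_{j=1}^mX_j^{3-k}Y_j^k
\end{equation}
and all the off-diagonal entries of $A_1$ and $A_2$ are nonzero.
\end{lemma}

\begin{proof}
Consider the quadruples $\big(\tau_k\sum_jl_j(X)^{3-k}l_j'(Y)^k\big)_{k=0,\dots,3}$, where $(l_j,l_j')$ is a finite family of pairs of linear forms. They form a vector space, since every real number has a cube root. Replacing $l_j'$ by $sl_j'$ multiplies the $k$-th entry by $s^k$, so the four entries can be chosen independently. Powers of linear forms span the homogeneous polynomials. Hence every quadruple $(S_k)$ has this form, in particular the one of Lemma \ref{L1}.

Multiplying all the $S_k$ by a positive constant amounts to a dilation of the variables. So we may assume that $|X|^2-\sum l_j(X)^2$ and $|Y|^2-\sum l_j'(Y)^2$ are positive definite. Write them as $2\sum g_i(X)^2$ and $2\sum g_i'(Y)^2$, and add to the family the pairs $(\pm g_i,0)$ and $(0,\pm g_i')$. The cubic forms do not change, and the maps $\iota_1X=(l_j(X))_j$ and $\iota_2Y=(l_j'(Y))_j$ become isometries into $\R^m$.

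On $\R^m\times\R^m$ take the forms \eqref{cells} and the matrices $\iota_iA_i\iota_i^T-\eps^{-1}(I-\iota_i\iota_i^T)$. The components orthogonal to the ranges of $\iota_1,\iota_2$ are fast and stable, and the slow limit is the system we started from. By Lemma A the new system realizes $\U$ for small $\eps$. A small symmetric perturbation makes all the off-diagonal entries nonzero.
\end{proof}

A \emph{network} is a finite simple graph with a conductance $k_{aa'}>0$ on each edge. Its Laplacian is $(\Lap\phi)(a)=\sum_{a'}k_{aa'}(\phi(a)-\phi(a'))$.

\begin{lemma}\label{L3}
There are a finite set $\mathcal V$ and symmetric operators $\Lap_0,\Lap_1$ on $\R^{\mathcal V}$ such that:
\begin{itemize}
\item[i)] for small $\delta>0$, $\Lap_0+\delta\Lap_1$ is the Laplacian of a connected planar network;
\item[ii)] the spectrum of $\Lap_0$ is $\{0,\mu_1,\mu_2\}$;
\item[iii)] the limit system of $E_i=\ker(\Lap_0-\mu_i)$ and $H_i=P_i\Lap_1|_{E_i}$ realizes $\U$.
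\end{itemize}
\end{lemma}

\begin{proof}
\emph{Blocks.} The operator $\Lap_0$ will be the Laplacian of a disjoint union of complete graphs on two or three vertices, called blocks. Each block comes with an orthonormal basis of its mean zero functions, whose elements we call modes. A mode has type $i$ if it is an eigenvector with eigenvalue $\mu_i$. We use three kinds of blocks.

A \emph{cell} has three vertices $a=0,1,2$ and Laplacian $\mu_1\phi\phi^T+\mu_2\psi\psi^T$, where
\[
\phi_a=\sqrt{2/3}\,\cos(\vartheta+2\pi a/3),\qquad\psi_a=\sqrt{2/3}\,\sin(\vartheta+2\pi a/3).
\]
Its conductances are $\mu_2/3+(\mu_2-\mu_1)\phi_a\phi_{a'}$, and for $\vartheta=0$ they are at least $\mu_1/3$. Fix a small $\vartheta>0$. Then the conductances are positive, all $\phi_a$ and $\psi_a$ are nonzero, and so are the numbers $\tau_k=\sum_a\phi_a^{3-k}\psi_a^k$, because
\[
(\tau_0,\tau_1,\tau_2,\tau_3)=6^{-1/2}(\cos3\vartheta,\ \sin3\vartheta,\ -\cos3\vartheta,\ -\sin3\vartheta).
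\]

A \emph{relay} of type $i$ is one edge of conductance $\mu_i/2$, with the mode $(1,-1)/\sqrt2$.

A \emph{crossing} of type $i$ is a triangle with conductances $\mu_i/3$, with the two modes $(2,-1,-1)/\sqrt6$ and $(0,1,-1)/\sqrt2$.

\smallskip
\emph{Links.} Apply Lemma \ref{L2} with these $\tau_k$. Place $m$ cells along a horizontal line, each with a chosen vertex above the line and a chosen vertex below it. Join every two upper vertices by an arc in the upper half plane, and every two lower vertices by an arc in the lower half plane. Choose the arcs so that they avoid the cells and have only finitely many transversal double points. Call them \emph{wires}, of type 1 above the line and of type 2 below it.

Put a crossing at each double point, and a relay on each of the pieces into which the double points cut the wires. These blocks have the type of their wires. Along each wire, link one vertex of every relay to the preceding block and to the following block. A link to a cell goes to the chosen vertex. At a crossing four relay vertices arrive in cyclic order, and opposite ones belong to the same wire. Link them to the three vertices of the crossing with weights proportional to
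\[
(1,0,0),\qquad(1,2,0),\qquad(0,1,1),\qquad(1,0,2),
\]
where $0$ means no link. The first relay faces a vertex of the triangle and the others face its three sides, so the graph is planar. It is also connected.

The scalar products of these four vectors with $(2,-1,-1)$ are $2,0,-2,0$, and with $(0,1,-1)$ they are $0,2,0,-2$. Thus each of the two wires is coupled to its own mode of the crossing, and not to the other mode. Every wire therefore carries a chain of auxiliary modes joining two cell modes of its type, and different chains are disjoint.

Let $\Lap_1$ be the Laplacian of the links, with positive weights, plus a Laplacian with weights of arbitrary sign on the edges of the blocks. Then i) and ii) hold.

Since the blocks are complete graphs, the entries of $H_i$ between modes of the same block can be prescribed freely. Between different blocks, the only nonzero entries join consecutive modes along a wire, and their absolute values are arbitrary positive numbers. Their signs can be prescribed too. Indeed, changing the signs of the auxiliary modes adjusts all of them but the last on each wire. The last is reversed by moving the final link to the other vertex of the final relay, which preserves planarity.

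\smallskip
\emph{Elimination of the wires.} Consider the wire of type 1 from cell $j$ to cell $k$, and let $w_1,\dots,w_r$ be the coordinates of its auxiliary modes. Let $\Gamma$ be the $r\times r$ matrix with $3$ on the diagonal, $-1$ next to it and $0$ elsewhere. It is positive definite, and $(\Gamma^{-1})_{1r}>0$. In $2\omega H_1$, choose the block $-\eps^{-2}\Gamma$ for the variables $w$, the entry $\eps^{-1}$ between $X_j$ and $w_1$, and the entry $\kappa\eps^{-1}$ between $w_r$ and $X_k$, where $\kappa\ne0$. Treat all the wires in this way, using $-2\omega H_2$ for those of type 2. Take the entry between the two modes of each crossing to be zero.

The blocks are disjoint, so the quadratic terms in \eqref{limsys} only couple modes of the same block. On the cells they are given by \eqref{cells}. With $w=\eps\tilde w$ we get
\[
\eps^2\tilde w'=-\Gamma\tilde w+X_j\mathbf e_1+\kappa X_k\mathbf e_r+O(\eps^3),
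\]
where $\mathbf e_1,\mathbf e_r$ are coordinate vectors. The wire adds $\tilde w_1$ to $X_j'$ and $\kappa\tilde w_r$ to $X_k'$. In the slow limit it thus contributes $\kappa(\Gamma^{-1})_{1r}$ to the entries $(j,k)$ and $(k,j)$, and it changes two diagonal entries. We choose the numbers $\kappa$ and the diagonal entries of the cells, independently of $\eps$, so that the slow limit is the system of Lemma \ref{L2}. By Lemma A, iii) holds for a small fixed $\eps$.
\end{proof}

The last lemma is a version of the approximation of graphs by domains \cite{CdV,Mo}. We prove it because we also need the cubic moments and a Sobolev constant independent of the conductances.

\begin{lemma}\label{L4}
Let $\Lap$ be the Laplacian of a connected planar network on a set $\mathcal V$ of $\nu$ vertices. For small $\eps>0$ there are lakes $\Omega_\eps$ satisfying \eqref{sob} with $C_S=2\nu$, and isometries $J_\eps$ from $\R^{\mathcal V}$ onto the span of the first $\nu$ Neumann eigenfunctions, with the following properties. As $\eps\to0$, the $(\nu+1)$-th eigenvalue tends to $+\infty$, and
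\[
J_\eps^{-1}(-\Delta)J_\eps\to\Lap,\qquad\av{(J_\eps\phi)^3}\to\av{\phi^3}\quad\forall\phi\in\R^{\mathcal V}.
\]
\end{lemma}

\begin{proof}
Draw the graph with straight edges \cite{Fa}. Around the vertices take discs $D_a$ of equal radius, with disjoint closures, each meeting only the incident edges. After a dilation they have area one. Let $l_e$ be the length of the part of the edge $e$ outside the discs. Along $e$ place a rectangle $R_e$ of width $\eps k_el_e$, which enters each of the two discs by twice its width. For small $\eps$ the rectangles are disjoint and their end squares lie in the discs.

Round each corner of the union by adding a small piece inside a disc of radius comparable to $\eps$ about the corner. Do this so that the parts of the new domain in these small discs are uniformly Lipschitz after dilation by $1/\eps$. We obtain a lake $O_\eps$ whose area tends to $\nu$. Put $\Omega_\eps=\sqrt\eps\,O_\eps$. We work on $O_\eps$, where the Dirichlet form of $\Omega_\eps$ becomes
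\[
\En(w)=\eps^{-1}\av{|\nabla w|^2}.
\]

For $w\in H^1(O_\eps)$ let $\bar w(a)$ be its mean on $D_a$. Let $w^\sharp$ equal $\bar w(a)$ on $D_a$ and zero outside the discs. We claim that, uniformly in $w$,
\begin{align}
\|w-w^\sharp\|_6^2&\le o(1)\big(\En(w)+\|w\|_2^2\big),\label{c1}\\
\av{\bar w\,\Lap\bar w}&\le(1+o(1))\,\En(w).\label{c2}
\end{align}

By the Sobolev--Poincar\'e inequality, $\|w-\bar w(a)\|_{L^6(D_a)}\le C(\eps\En(w))^{1/2}$. By H\"older's inequality, the mean of $w$ on any subset of $D_a$ of area comparable to $\eps^2$ then differs from $\bar w(a)$ by at most $C\eps^{1/6}\En(w)^{1/2}$.

Stretch $R_e$ to a unit square. The stretched function has Dirichlet integral at most $C\En(w)$. Integrating along $R_e$, we see that its mean differs from the mean of $w$ on an end square by at most $C\En(w)^{1/2}$. The Sobolev inequality on the unit square now gives
\[
\int_{R_e}w^6\le C\eps\big(\En(w)+\|w\|_2^2\big)^3 .
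\]
Near a rounded corner, the Sobolev--Poincar\'e inequality at scale $\eps$ gives the same bound with $\eps^2$ in place of $\eps$. This proves \eqref{c1}.

If $m_e,m_e'$ are the means of $w$ on the end squares of $R_e$, the Cauchy--Schwarz inequality along $R_e$ gives
\[
k_e|m_e-m_e'|^2\le(1+o(1))\,\eps^{-1}\int_{R_e}|\nabla w|^2 .
\]
Summing over $e$ and replacing $m_e,m_e'$ by the means on the discs proves \eqref{c2}.

By \eqref{c1} and $\|w^\sharp\|_6\le|O_\eps|^{1/2}\|w\|_2$, inequality \eqref{sob} holds with $C_S=2\nu$ for small $\eps$. If $\bar w=0$, then \eqref{c1} gives $\|w\|_2^2\le o(1)\En(w)$. So the $(\nu+1)$-th eigenvalue diverges.

Given $\phi\in\R^{\mathcal V}$, consider the function equal to $\phi(a)$ on $D_a$ and on the adjacent ends of the straits, of length $O(\eps)$, and affine along the rest of each strait. Its squared norm tends to $\av{\phi^2}$ and its energy tends to $\av{\phi\,\Lap\phi}$. By the min-max principle, each of the first $\nu$ eigenvalues is at most the corresponding eigenvalue of $\Lap$ plus $o(1)$.

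On the span of the first $\nu$ eigenfunctions we therefore have $\|w-w^\sharp\|_6=o(1)\|w\|_2$. Hence $w\mapsto\bar w$ is asymptotically isometric on this span. By polar decomposition there are isometries $J_\eps$ such that $\overline{J_\eps\phi}\to\phi$, and the $L^6$ estimate gives the convergence of the cubic moments. Finally, $\Lap_\eps=J_\eps^{-1}(-\Delta)J_\eps$ satisfies $\Lap_\eps\ge\Lap-o(1)$ by \eqref{c2}, and $\operatorname{tr}\Lap_\eps\le\operatorname{tr}\Lap+o(1)$ by the eigenvalue bound. So $\Lap_\eps\to\Lap$.
\end{proof}

\section{Diagonal procedure and optimal dynamics}

\begin{theorem}\label{main}
Let $c,\rho>0$, let $F$ be smooth with $F(0)=0$ and bounded derivative, and let $x_*$ be a supported saddle.

i) Suppose that $F'(x_*)\le\rho/2$ or $K>\rho^2/4$. Then in every lake each initial state close enough to $x_*$ in $C(\overline\Omega)$ has a unique optimal control, and its optimal path converges exponentially to $x_*$.

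ii) Suppose that $F'(x_*)>\rho/2$, $K<\rho^2/4$ and $F''(x_*)\ge0>F'''(x_*)$. Then for every closed manifold $M$ and every nonempty open set $\U$ of $C^1$ vector fields on $M$ there is a lake which realizes $\U$, in the sense of Definition \ref{realize}. The manifold $\Phi(M)$ can be taken arbitrarily close to $x_*$ in the supremum norm.
\end{theorem}

\begin{proof}
i) Every lake satisfies \eqref{sob} with some constant. By Remark \ref{band}, \eqref{gap} holds with $\Sigma=\emptyset$ and a small $\beta$. Cut off $N$ outside a small disc, so that Lemma \ref{centre} applies. The only central solution is $0$. Hence, for small $\zeta$, part ii) of that lemma gives a canonical path starting at $x_*+\zeta$, at distance at most $Ce^{-\beta t}\|\zeta\|$ from $(x_*,1/u_*)$. Proposition \ref{verif} applies to it.

ii) Take $\Lap_0,\Lap_1$ from Lemma \ref{L3} and a sequence $\delta_n\to0^+$. For each large $n$ apply Lemma \ref{L4} to $\Lap_0+\delta_n\Lap_1$, and choose $\eps=\eps_n$ so small that the following hold in $\Omega_n=\Omega_{\eps_n}$: inequality \eqref{sob} with $C_S=2\nu$; the $(\nu+1)$-th eigenvalue exceeds $\mu_2+1$; the error in the cubic moments is at most $\delta_n$ on the unit ball; and
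\[
J_{\eps_n}^{-1}(-\Delta)J_{\eps_n}=\Lap_0+\delta_n\Lap_1+O(\delta_n^2).
\]
By first order perturbation theory for symmetric matrices \cite[Chapter II]{Ka}, there are orthogonal maps $T_n\to I$ of $\R^{\mathcal V}$ such that, after conjugation by $T_n$, this matrix leaves each $E_i$ invariant and equals $\mu_i+\delta_nH_i+O(\delta_n^2)$ on it. Its other eigenvalues tend to $0<\mu_1$. So $J_n=J_{\eps_n}T_n|_{E_1\oplus E_2}$ satisfies all the assumptions of Proposition \ref{reduction}, which gives the conclusion.
\end{proof}

For the classical model no condition on the higher derivatives is needed.

\begin{corollary}\label{cor}
Let $F$ be given by \eqref{classical}. A steady state $x_*$ is a supported saddle if and only if
\[
cu_*>\frac{x_*^2}{(1+x_*^2)^2},\qquad K>F_1(\rho-F_1).
\]
If moreover $F_1>\rho/2$ and $K<\rho^2/4$, then the conclusion of Theorem \ref{main} ii) holds.

The triples $(b,c,\rho)$ having a steady state that satisfies these four inequalities form an open subset of $\{b<1/2\}$. It contains $(0.34,\,9,\,0.28)$, and it contains triples with arbitrarily small $\rho$.
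\end{corollary}

\begin{proof}
A direct computation gives
\[
F[x,y]=\frac{1-x^2-2xy}{(1+x^2)^2(1+y^2)}=\frac1{(1+x^2)^2}\Big(\frac{(1-xy)^2}{1+y^2}-x^2\Big).
\]
The minimum in $y$ is attained at $y=1/x$, which proves the first assertion.

Assume the four inequalities, and put $s=2x_*/(1+x_*^2)^2$, so that $F_1=s-b$. By \eqref{steady},
\[
s-b=F_1>\rho-F_1=2cx_*u_*>x_*^2s .
\]
Together with $u_*>0$, this gives
\[
\frac{x_*}{1+x_*^2}<b<\frac{2x_*(1-x_*^2)}{(1+x_*^2)^2}\le\frac12 .
\]
It follows that $x_*^2<1/3$. Hence
\[
F_2=\frac{2-6x_*^2}{(1+x_*^2)^3}>0,\qquad F_3=\frac{24x_*(x_*^2-1)}{(1+x_*^2)^4}<0,
\]
and Theorem \ref{main} ii) applies. Since $\det L(0)\ne0$, the steady state persists under small changes of the parameters, and so do the strict inequalities.

For $(b,c,\rho)=(0.34,\,9,\,0.28)$ take $x_*=1/3$. Then $u_*=1/75$, $F_1=0.2>\rho/2$ and $F_2=0.972$. Both sides of the second equation in \eqref{steady} equal $0.08$. Moreover $cu_*=0.12>0.09$, and
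\[
F_1(\rho-F_1)=0.016<K=0.01616<\rho^2/4=0.0196 .
\]
All these values are exact.

Finally take $\rho=b$ and $x_*=9b/10$, and define $c$ by \eqref{steady}. As $b\to0$ we have $F_1/b\to4/5$, $u_*/b^2\to9/100$, $cu_*\to1/9$ and $K/b^2\to1/5$. Since $4/25<1/5<1/4$, the four inequalities hold for small $b$.
\end{proof}

\begin{rem}
Fix any triple as in Corollary \ref{cor}. If $M$ is a circle and $\U$ consists of the nowhere vanishing fields, we get a lake with an attracting optimal cycle. If $\U$ is a small neighbourhood of the geodesic field of a closed hyperbolic surface, then by structural stability we get a lake whose optimal paths have a chaotic attractor, carrying a transitive Anosov flow. In both lakes there is an open set of initial states whose optimal paths do not converge.
\end{rem}

\section{Monotone dynamics}

If $F'\le0$, as in \cite{B1}, every supported saddle falls under Theorem \ref{main} i). For a patient planner there is also a global statement, which needs no support condition. Its proof is a dissipativity argument in the spirit of \cite{GGHKW}. The point is that monotonicity makes the storage function convex, so that diffusion acts with the favourable sign in every lake.

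\begin{theorem}\label{mono}
Assume that $F'\le0$ on $[0,+\infty)$, $F'(0)<0$ and $\limsup_{x\to+\infty}F'(x)<0$. Assume also that $U(x)=cx^2-\log(-F(x))$ has a unique minimum point $\bar x$ in $(0,+\infty)$, the golden rule, and that $U''(\bar x)>0$.

Then there are $\rho_0,a,C>0$, depending only on $F$ and $c$, with the following property. For every $\rho\in(0,\rho_0)$ there is a steady state $x_\rho$ such that, in every lake, for every initial state with $\min x_0>0$, every admissible control $u$ and every $t\ge0$,
\[
\int_t^{t+1}\|x(s)-x_\rho\|_2^2\dd s\le Ce^{-at}\av{1+x_0^2+|\log x_0|}+Ce^{\rho t}\big(V(x_0)-\B(x_0;u)\big).
\]
In particular, the left hand side decays exponentially along every optimal path.
\end{theorem}

\begin{proof}
All constants below are independent of the lake and of $\rho$, for small $\rho$. The function $g=-F$ is nondecreasing and comparable to $x$ on $[0,+\infty)$. Put $U_\rho(x)=U(x)-\rho\int_1^x\dd y/g(y)$. For small $\rho$ this function has a unique minimum point $x_\rho$, which tends to $\bar x$ as $\rho\to0$. The equation $U_\rho'(x_\rho)=0$ is \eqref{steady}, with $u_\rho=g(x_\rho)$. Define
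\[
r(x)=U_\rho(x)-U_\rho(x_\rho),\qquad W(x)=-\frac{U(x_\rho)}\rho-\int_{x_\rho}^x\frac{\dd y}{g(y)} .
\]
Then $W$ is convex and $\rho W+U=r$. The function $r$ is comparable to $(x-x_\rho)^2$ away from $0$, and to $|\log x|$ near $0$. Hence
\begin{equation}\label{rbound}
(x-x_\rho)^2+\Big(W(x)-W(x_\rho)+\frac{x-x_\rho}{u_\rho}\Big)\le Cr(x)\le C'(1+x^2+|\log x|).
\end{equation}

We may assume $\B(x_0;u)>-\infty$. Let $\B^s$ be the part of the welfare integral over $[s,+\infty)$, and let $\varphi(s)=\int_s^{+\infty}e^{-\rho t}\av{r(x)}\dd t$. We bound $\B^s$ on both sides.

\emph{From above.} The inequality $\log u\le\log g(x)+u/g(x)-1$ can be written as
\[
\log u-cx^2\le\rho W(x)-W'(x)(F(x)+u)-r(x).
\]
By convexity, $\frac{\mathrm d}{\mathrm dt}\av{W(x)}\le\av{W'(x)(F(x)+u)}$ in the integrated sense. For mild solutions this follows by approximation, because on bounded time intervals $x$ stays in a half line on which $W'$ is bounded. Integrate over $[s,T]$ and let $T\to+\infty$ along the sequence of Remark \ref{limit}. Since $W$ lies above an affine function, we get
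\begin{equation}\label{above}
\B^s\le e^{-\rho s}\av{W(x(s))}-\varphi(s).
\end{equation}
In particular $\varphi(0)$ and $V(x_0)$ are finite.

\emph{From below.} For $s=0$, and for almost every $s>0$, we have $x(s)\in L^2$. From such a time on, replace $u$ by the constant $u_\rho$. Let $y(t)$ be the new state at time $s+t$, and put $w=y-x_\rho$. Since $g'(\bar x)=2c\bar xg(\bar x)>0$ and $g$ is nondecreasing with linear growth, we have $(g(y)-u_\rho)w\ge w^2/C$. So $\|w(t)\|_2\le e^{-t/C}\|w(0)\|_2$. Integrating the equation for $\av w$ and using \eqref{steady}, we find
\[
\int_0^{+\infty}e^{-\rho t}\av{\log u_\rho-cy^2}\dd t
=W(x_\rho)-\frac{\av{w(0)}}{u_\rho}-\int_0^{+\infty}e^{-\rho t}\av{\Big(c+\frac{F[x_\rho,y]}{u_\rho}\Big)w^2}\dd t .
\]
As $F[x_\rho,\cdot]$ is bounded, \eqref{rbound} shows that this is at least $\av{W(x(s))}-C_1\av{r(x(s))}$. The modified control cannot improve on $u$ by more than $d=V(x_0)-\B(x_0;u)$. Therefore
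\[
\B^s\ge e^{-\rho s}\big(\av{W(x(s))}-C_1\av{r(x(s))}\big)-d .
\]

Comparing with \eqref{above}, we obtain $\varphi-d\le-C_1\varphi'$ almost everywhere, and $\varphi(0)-d\le C_1\av{r(x_0)}$. Hence
\[
\varphi(t)\le d+C_1e^{-t/C_1}\av{r(x_0)}.
\]
By \eqref{rbound}, the integral in the statement is at most $Ce^{\rho t}\varphi(t)$. It remains to take $a=1/(2C_1)$ and $\rho_0\le a$.
\end{proof}

We do not know whether monotone dynamics can produce non convergent optimal paths for larger discount rates, nor whether the lakes in Theorem \ref{main} ii) can be taken simply connected.

\section*{Appendix}

Let $\mathcal N$ be a compact invariant $C^1$ submanifold, without boundary, of a $C^1$ vector field on an open subset of $\R^d$. It is \emph{normally attracting} if, for some $0\le a<a'$, the linearized flow has norm at most $Ce^{a|t|}$ on $T\mathcal N$ for all $t$, and at most $Ce^{-a't}$ on $\R^d/T\mathcal N$ for $t\ge0$.

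We use the following classical facts (\cite{F1} and \cite[Theorem 4.1]{HPS}). Such a manifold is Lyapunov stable, and every nearby orbit converges exponentially to an orbit in it. Every vector field which is $C^1$ close to the given one near $\mathcal N$ has a normally attracting invariant manifold $C^1$ close to $\mathcal N$, with nearby exponents.

\begin{lemmaA}
i) If a system realizes $\U$ on $\mathcal N$, then every system close enough to it in $C^1$ on a neighbourhood of $\mathcal N$ realizes $\U$, on a manifold close to $\mathcal N$.

ii) Consider the smooth system $z'=g_1(z,w,\eps)$, $\eps^kw'=g_2(z,w,\eps)$, where $k\in\{1,2\}$. Let $w_0$ be a smooth function on an open set, such that $g_2(z,w_0(z),0)=0$ and the eigenvalues of $\partial_wg_2(z,w_0(z),0)$ have negative real parts. If the slow limit $z'=g_1(z,w_0(z),0)$ realizes $\U$, then so does the full system for small $\eps>0$.
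\end{lemmaA}

\begin{proof}
i) Keep the same smooth map $\pi$ to $M$. Its restriction to the perturbed manifold is a diffeomorphism, whose inverse is $C^1$ close to $(\pi|_{\mathcal N})^{-1}$. So the induced field on $M$ is $C^1$ close to the original one, and it belongs to $\U$.

ii) By Fenichel's theorem \cite{F2}, over a compact neighbourhood of $\mathcal N$ the full system has a locally invariant manifold $w=w_\eps(z)$ of class $C^2$. Moreover $w_\eps\to w_0$ in $C^1$, and the normal directions are contracted at a rate of order $\eps^{-k}$. (For $k=2$, regard $\eps^2$ as the singular parameter and $\eps$ as a regular one.) By i), the system restricted to this manifold realizes $\U$ on some $\mathcal N_\eps$. On the full normal bundle of $\mathcal N_\eps$ the linearized flow is block triangular, and both diagonal blocks decay at rates exceeding the tangential exponent. So $\mathcal N_\eps$ is normally attracting for the full system.
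\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{B1} F. Bartaloni, \emph{Existence of the optimum for Shallow Lake type models}, arXiv:1606.06318 (2016).
\bibitem{B2} F. Bartaloni, \emph{Existence of the optimum in shallow lake type models with hysteresis effect}, J. Optim. Theory Appl. 190 (2021).
\bibitem{BM} M. Boldrin and L. Montrucchio, \emph{On the indeterminacy of capital accumulation paths}, J. Econom. Theory 40 (1986), 26--39.
\bibitem{BX} W. Brock and A. Xepapadeas, \emph{Diffusion-induced instability and pattern formation in infinite horizon recursive optimal control}, J. Econom. Dynam. Control 32 (2008), 2745--2787.
\bibitem{CdV} Y. Colin de Verdi\`ere, \emph{Construction de laplaciens dont une partie finie du spectre est donn\'ee}, Ann. Sci. \'Ecole Norm. Sup. 20 (1987), 599--615.
\bibitem{DP} E. N. Dancer and P. Pol\'a\v{c}ik, \emph{Realization of vector fields and dynamics of spatially homogeneous parabolic equations}, Mem. Amer. Math. Soc. 140 (1999), no. 668.
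\bibitem{D} E. B. Davies, \emph{Heat Kernels and Spectral Theory}, Cambridge University Press, 1989.
\bibitem{Fa} I. F\'ary, \emph{On straight line representation of planar graphs}, Acta Sci. Math. (Szeged) 11 (1948), 229--233.
\bibitem{F1} N. Fenichel, \emph{Persistence and smoothness of invariant manifolds for flows}, Indiana Univ. Math. J. 21 (1971), 193--226.
\bibitem{F2} N. Fenichel, \emph{Geometric singular perturbation theory for ordinary differential equations}, J. Differential Equations 31 (1979), 53--98.
\bibitem{FN} K. Funahashi and Y. Nakamura, \emph{Approximation of dynamical systems by continuous time recurrent neural networks}, Neural Networks 6 (1993), 801--806.
\bibitem{GGHKW} V. Gaitsgory, L. Gr\"une, M. H\"oger, C. M. Kellett and S. R. Weller, \emph{Stabilization of strictly dissipative discrete time systems with discounted optimal control}, Automatica 93 (2018), 311--320.
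\bibitem{G} D. Grass, \emph{From 0D to 1D spatial models using OCMat}, arXiv:1505.03956 (2015).
\bibitem{GU} D. Grass and H. Uecker, \emph{Optimal management and spatial patterns in a distributed shallow lake model}, Electron. J. Differential Equations 2017, no. 1, 1--21; numbering as in arXiv:1503.05438.
\bibitem{HV} J. K. Hale and J. Vegas, \emph{A nonlinear parabolic equation with varying domain}, Arch. Rational Mech. Anal. 86 (1984), 99--123.
\bibitem{HPS} M. W. Hirsch, C. C. Pugh and M. Shub, \emph{Invariant Manifolds}, Lecture Notes in Math. 583, Springer, 1977.
\bibitem{Ka} T. Kato, \emph{Perturbation Theory for Linear Operators}, Springer, 1966.
\bibitem{KW} T. Kiseleva and F. O. O. Wagener, \emph{Bifurcations of optimal vector fields in the shallow lake model}, J. Econom. Dynam. Control 34 (2010), 825--843.
\bibitem{KL} A. Koutsimpela and M. Loulakis, \emph{Optimal control, viscosity approximation and Arrhenius Law for the shallow lake problem}, arXiv:2401.07642 (2024).
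\bibitem{LS} G. Leitmann and H. Stalford, \emph{A sufficiency theorem for optimal control}, J. Optim. Theory Appl. 8 (1971), 169--174.
\bibitem{MXZ} K.-G. M\"aler, A. Xepapadeas and A. de Zeeuw, \emph{The economics of shallow lakes}, Environ. Resource Econ. 26 (2003), 603--624.
\bibitem{Mo} Y. Morita, \emph{Reaction-diffusion systems in nonconvex domains: invariant manifold and reduced form}, J. Dynam. Differential Equations 2 (1990), 69--115.
\bibitem{P} P. Pol\'a\v{c}ik, \emph{Complicated dynamics in scalar semilinear parabolic equations in higher space dimension}, J. Differential Equations 89 (1991), 244--271.
\bibitem{S} G. Sorger, \emph{On the optimality of given feedback controls}, J. Optim. Theory Appl. 65 (1990), 321--329.
\bibitem{U} H. Uecker, \emph{Hopf bifurcation and time periodic orbits in reaction-diffusion systems with pde2path -- algorithms and applications}, arXiv:1604.01600 (2016).
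\bibitem{UW} H. Uecker and H. de Witt, \emph{Infinite time horizon spatially distributed optimal control problems with pde2path -- algorithms and tutorial examples}, arXiv:1912.11135 (2019).
\bibitem{V} S. Vakulenko, \emph{Complex attractors and patterns in reaction-diffusion systems}, J. Dynam. Differential Equations 30 (2018), 175--207.
\bibitem{VI} A. Vanderbauwhede and G. Iooss, \emph{Center manifold theory in infinite dimensions}, Dynamics Reported (N.S.) 1, Springer, 1992, 125--163.
\bibitem{W} F. O. O. Wagener, \emph{Skiba points and heteroclinic bifurcations, with applications to the shallow lake system}, J. Econom. Dynam. Control 27 (2003), 1533--1561.
\end{thebibliography}

\end{document}
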